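\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath,amsfonts,amssymb}

\def\Rl{\mathbb{R}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Ind{\mathbb{I}}
\def\Tor{\mathbb{T}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\R{\mathcal{R}}
\def\Cl{\mathcal{P}}
\def\Nb{\mathcal{U}}
\def\var{{\rm Var}}
\def\MSE{{\rm MSE}}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\def\th{\theta}
\def\hth{\hat\theta}
\def\had{\hat\theta_n^{\rm ad}}
\def\fc{\bar f}
\def\sas{\sigma_{\rm as}}
\def\sgen{\sigma_{\rm gen}}
\def\srev{\sigma_{\rm rev}}
\def\sreg{\sigma_{\rm reg}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title*{Efficiency bounds for MCMC estimates with restarts via minimal flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
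\titlerunning{Efficiency bounds for MCMC with restarts}
\institute{}
\maketitle

\abstract{The asymptotic variance of an ergodic average is the usual benchmark for Markov chain Monte Carlo (MCMC). It is in general not optimal if the chain can be restarted from states already visited. We determine the exact local asymptotic minimax constant among all algorithms which use the transition kernel as a black box. We assume a small set condition, a geometric drift condition with function $V$, and an integrand of order $V^{1/p}$ with $p>2$. For general chains the answer is the constant known from weighted ensemble sampling. For chains known to be reversible it is the value of a minimal flow problem, and it can be smaller by an arbitrarily large factor. In each case one estimator attains the bound with no further knowledge of the kernel. For random walk Metropolis on a torus, with a smooth target and step size tending to zero, the rescaled reversible constant converges to a Wasserstein distance, which stays bounded however high the energy barriers are. For finite reversible chains we prove a nonasymptotic bound with the optimal leading term. Its remainder is polynomial in the number of states and in the reciprocal of the least positive transition probability.}

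\section{Introduction}\label{sec_intro}

Let $P$ be the transition kernel of an ergodic Markov chain on a space $\X$, with stationary distribution $\pi$, and let $f:\X\to\Rl$. The task of MCMC is to estimate $\th:=\pi f$ by simulating transitions of $P$. The usual estimate averages $f$ over one trajectory of length $n$. Under standard conditions its mean square error (MSE) is asymptotic to $\sas^2/n$, where
\begin{equation*}
 \sas^2=\pi(s_g^2).
\end{equation*}
Here $g$ solves the Poisson equation $g-Pg=f-\th$, and $s_g(x)$ is the standard deviation of $g(Y)$ for $Y\sim P(x,\cdot)$.

{\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN} derived a nonasymptotic bound with this leading term for a regenerative estimator. They also compared several simulation schemes, whose variance constants turn out to differ. This raises the question of the best constant that \textit{any} scheme can have. If the data form a single trajectory then the answer is $\sas^2$ \cite{Pen,GW95}, and it remains $\sas^2$ if the chain is known to be reversible \cite{GW99}. A simulation, however, need not follow a single trajectory. One can store a state and later make further transitions from it.

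We answer the question for schemes which spend $n$ transitions at adaptively chosen states, under the small set and drift conditions of Section \ref{sec_setting}. If nothing more is known about $P$, the best limit of $n\,\MSE$, in the local asymptotic minimax sense, is the square of
\begin{equation}\label{eq_gen}
 \sgen:=\pi(s_g).
\end{equation}
For reversible chains, which include Metropolis--Hastings and random scan Gibbs samplers, one can do better. Call an antisymmetric function $a(x,y)$ a \textit{flow} if $a(x,Y)$ has mean $f(x)-\th$ for $Y\sim P(x,\cdot)$, and let $s_a(x)$ be the standard deviation of $a(x,Y)$. One flow is $g(x)-g(y)$. By Thomson's principle, $\sas$ is the least value of $\|s_a\|_{L^2(\pi)}$ over flows. We show that the best constant with restarts is the square of
\begin{equation}\label{eq_rev}
 \srev:=\inf\{\|s_a\|_{L^1(\pi)}:\ a\text{ is a flow}\}.
\end{equation}
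Thus $\srev\le\sgen\le\sas$, and both ratios can be arbitrarily large. Reversibility does not improve the constant for a single trajectory, but it can improve it when restarts are allowed.

The passage from $L^2$ to $L^1$ changes what makes a problem hard. For random walk Metropolis with step size $r$, a smooth target on a torus and bounded $f$, we prove that
\begin{equation*}
 r\,\srev\to 2\,W_1\big((f-\th)_+\pi,\ (f-\th)_-\pi\big),\qquad(r\to0),
\end{equation*}
where $W_1$ is the Wasserstein distance. The limit depends on how far mass has to be moved and not on the barriers in its way. In contrast, $\sas^2$ can be exponential in the height of these barriers.

The closest earlier result is due to Webber, Aristoff and Simpson \cite{WAS}. They proved that $\sgen^2$ bounds from below the asymptotic variance of the weighted ensemble method of \cite{HuKi}, and that it is approached by ensembles designed with the help of $g$. So the number \eqref{eq_gen} is theirs. We show that it is an information bound for all algorithms, that it is attained without knowing $g$, and that it is broken on reversible chains. To our knowledge the constant \eqref{eq_rev} and its optimality are new.

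Our estimator uses control variates built from the Poisson equation \cite{HeGl,DeKo}, or from antisymmetric functions as in the theory of constrained chains \cite{MSW}. Transitions are distributed among states by Neyman's rule. The duality behind \eqref{eq_rev} is a relative of Elfving's theorem on optimal designs \cite{Elf} and of Beckmann's form of optimal transport \cite{San}. The lower bound uses the likelihood ratio method of Le Cam, which was applied to adaptive designs in \cite{Arm}.

Two restrictions should be kept in mind. The lower bounds concern algorithms which learn about $P$ by simulating it, and not methods which exploit a formula for $\pi$ or $P$. Also, on a general space our estimator has to approximate an unknown function, so it may approach its limit slowly. We do not propose it as a ready implementation.

Section \ref{sec_setting} describes the setting. The main theorem is stated in Section \ref{sec_general}, where we also prove the duality and construct the estimator. Section \ref{sec_lower} contains the lower bound. In Section \ref{sec_reg} we find the optimal constant when the minorization is known and regenerations are observed, as in \cite{LMN}. Section \ref{sec_rwm} treats random walk Metropolis. In Section \ref{sec_finite} we prove a nonasymptotic bound for finite reversible chains which does not involve the mixing time.

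\section{Simulation with Restarts}\label{sec_setting}

Fix a Polish space $\X$, a Borel function $f$ and a starting point $x_0$.

\begin{ass}[Small Set]\label{as_small}
For some Borel set $J$, number $\beta>0$ and probability measure $\nu$ we have $P(x,\cdot)\ge\beta\,\Ind(x\in J)\,\nu(\cdot)$.
\end{ass}

\begin{ass}[Drift]\label{as_drift}
For some $V:\X\to[1,\infty)$, $\lambda<1$, $K<\infty$ and $p>2$ we have $PV\le\lambda V$ outside $J$, $PV\le K$ on $J$, and $\|f\|_{V^{1/p}}:=\sup|f|/V^{1/p}<\infty$.
\end{ass}

These are the conditions of \cite[Section 6]{LMN}, except that $p=2$ is allowed there. We may and do assume $p\le4$. The chain is positive Harris recurrent, $\pi(J)>0$, $\pi V\le K/(1-\lambda)$ and $P^nV\le V+K/(1-\lambda)$, see \cite{MT}. Until the end of Section \ref{sec_general}, $C$ denotes constants depending only on $\beta,\lambda,K,p,\|f\|_{V^{1/p}}$ and $V(x_0)$.

Put $\fc:=f-\th$. By Lemma \ref{lem_poisson} in the Appendix, the equation $g-Pg=\fc$ has a solution with $|g|\le CV^{1/p}$. By ergodicity, a solution in $L^2(\pi)$ is unique up to a constant, $\pi$-a.e.

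Let $\mu(\d x,\d y):=\pi(\d x)P(x,\d y)$. For a function $a(x,y)$ write
\begin{equation*}
 Pa(x):=\int P(x,\d y)\,a(x,y),\qquad s_a(x)^2:=\int P(x,\d y)\,\big(a(x,y)-Pa(x)\big)^2 .
\end{equation*}
For a function $h$ of one variable let $\partial h(x,y):=h(x)-h(y)$ and $s_h:=s_{\partial h}$. Note that $P\partial h=h-Ph$. The kernel is \textit{reversible} if $\mu$ is symmetric. In that case a \textit{flow} is an antisymmetric $a\in L^2(\mu)$ with $Pa=\fc$, $\pi$-a.e. The constants $\sgen$ and $\srev$ are defined by \eqref{eq_gen} and \eqref{eq_rev}.

A \textit{call} at $x$ returns a fresh draw from $P(x,\cdot)$. A \textit{scheme} with budget $n$ makes at most $n$ calls and outputs an estimate $\hth_n$. The place of each call, and the estimate, are measurable functions of the earlier results and of auxiliary randomness. In a \textit{restart scheme} every call is made at $x_0$ or at the result of an earlier call.

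Let $\G$ be the class of kernels which satisfy Assumptions \ref{as_small} and \ref{as_drift} for some choice of the objects appearing there. Let $\R$ consist of the reversible kernels in $\G$. For $P$ in a class $\Cl\in\{\G,\R\}$ put
\begin{equation*}
 \Nb_\delta(P):=\{P'\in\Cl:\ (1-\delta)P(x,\cdot)\le P'(x,\cdot)\le(1+\delta)P(x,\cdot)\text{ for all }x\}.
\end{equation*}
For small $\delta$, every kernel obeying these two inequalities satisfies the assumptions with the same $J,\nu,V,p$ and with constants $\beta/2$, $(1+\lambda)/2$, $2K$. Hence the constants $C$ are uniform on $\Nb_\delta(P)$. We write $\MSE_{P'}:=\Ex_{P'}(\hth_n-\th(P'))^2$, and $\Phi$ is the standard normal distribution function.

\section{General results}\label{sec_general}

\begin{thm}\label{th_main}
Let $(\Cl,\sigma)$ stand for either $(\G,\sgen)$ or $(\R,\srev)$.

(i) For every sequence of schemes $\hth_n$, every $P\in\Cl$, $\delta>0$ and $z>0$,
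\begin{align*}
 \liminf_{n\to\infty}\ \sup_{P'\in\Nb_\delta(P)} n\,\MSE_{P'}&\ \ge\ \sigma^2(P),\\
 \liminf_{n\to\infty}\ \sup_{P'\in\Nb_\delta(P)}\Pr_{P'}\big(\sqrt n\,|\hth_n-\th(P')|>z\big)&\ \ge\ 2\Phi\big(-z/\sigma(P)\big).
\end{align*}

(ii) There is a sequence of restart schemes $\had$, depending only on $\X$, $x_0$, $f$ and the choice of the class, such that for every $P\in\Cl$,
\begin{equation*}
 n\,\MSE_P\to\sigma^2(P),\qquad \sqrt n\,(\had-\th)\to\mathcal N(0,\sigma^2(P))\ \text{ in distribution},
\end{equation*}
and
\begin{equation*}
 \lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{P'\in\Nb_\delta(P)}n\,\MSE_{P'}=\sigma^2(P).
\end{equation*}
\end{thm}

\begin{remark}
Part (i) allows calls at states never visited, so this additional freedom gives no gain. We have $\sgen=\sas$ only if $s_g$ is constant $\pi$-a.e. If $\sigma>0$, the theorem says that an asymptotic confidence interval of half-width $\eps$ and level $1-\alpha$ costs $[\Phi^{-1}(1-\alpha/2)]^2\sigma^2/\eps^2$ transitions to first order.
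\end{remark}

Part (ii) is proved in Subsection \ref{sec_ad} and part (i) in Section \ref{sec_lower}.

\subsection{Results for $\srev$}

The dual formula below describes the reversible perturbations of $P$ which are the hardest to detect.

\begin{propn}\label{pr_dual}
Let $P\in\R$.

(i) If $c\in L^2(\mu)$ is antisymmetric and $G\in L^2(\pi)$ solves $G-PG=Pc$, then $\pi(s_G^2)\le\pi(s_c^2)$. In particular, $\sas^2$ is the minimum of $\pi(s_a^2)$ over flows.

(ii) We have
\begin{equation}\label{eq_dual}
 \srev=\sup\{\pi(\fc\,Pb):\ b\text{ bounded and symmetric},\ s_b\le1\ \pi\text{-a.e.}\}.
\end{equation}
The supremum is attained if boundedness is replaced by $b\in L^2(\mu)$.
\end{propn}

\begin{proof}
For antisymmetric $c\in L^2(\mu)$ and $u\in L^2(\pi)$, the symmetry of $\mu$ gives
\begin{equation}\label{eq_parts}
 \mu(c\,\partial u)=2\pi(u\,Pc).
\end{equation}
In (i) it follows that $\mu(c\,\partial G)=\mu((\partial G)^2)$, and so $\mu((\partial G)^2)\le\mu(c^2)$. Subtract $\pi((Pc)^2)$ from both sides.

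If $a$ is antisymmetric and $b$ is symmetric, both in $L^2(\mu)$, then $\mu(ab)=0$. Therefore
\begin{equation}\label{eq_weak}
 |\pi(Pa\,Pb)|=\big|\mu\big((a-Pa)(b-Pb)\big)\big|\le\pi(s_as_b).
\end{equation}
This gives ``$\ge$'' in \eqref{eq_dual}.

For the converse, let $Z$ be the space of antisymmetric $c\in L^2(\mu)$ with $Pc=0$. The flows form the set $\partial g+Z$. Thus $\srev$ is the distance from $\partial g$ to $Z$ in the seminorm $a\mapsto\pi(s_a)$, which is dominated by the norm of $L^2(\mu)$. The Hahn--Banach and Riesz theorems give $e\in L^2(\mu)$ such that
\begin{equation*}
 |\mu(ea)|\le\pi(s_a)\ \text{ for all }a\in L^2(\mu),\qquad e\perp Z,\qquad \mu(e\,\partial g)=\srev .
\end{equation*}
Taking for $a$ functions of $x$ alone, we get $Pe=0$. Taking $a=\Ind(s_e(x)>1)\,e$, we get $s_e\le1$ a.e.

By \eqref{eq_parts}, $Z$ is the orthogonal complement of $\{\partial u:u\in L^2(\pi)\}$ among antisymmetric functions. The latter space is closed by Lemma \ref{lem_poincare}. The antisymmetric function $e(x,y)-e(y,x)$ is orthogonal to $Z$, so it equals $u(x)-u(y)$ for some $u\in L^2(\pi)$. This means that
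\begin{equation*}
 b(x,y):=u(x)-e(x,y)
\end{equation*}
is symmetric $\mu$-a.e., and we choose a symmetric version. Moreover $s_b=s_e\le1$, $Pb=u$ and
\begin{equation*}
 \pi(\fc\,Pb)=\tfrac12\mu(\partial g\,\partial u)=\mu(e\,\partial g)=\srev .
\end{equation*}
Finally, clip $b$ to $[-L,L]$. Clipping preserves symmetry and does not increase $s_b$, because it is a contraction of the line. As $L\to\infty$ the clipped functions converge to $b$ in $L^2(\mu)$, which proves \eqref{eq_dual}.
\end{proof}

\subsection{Results for a fixed design}

A \textit{design} is a pair $\omega=(a,k)$ of bounded measurable functions. The function $k(x)$ has positive integer values. The function $a(x,y)$ has the form $\partial h$ with $h$ bounded if $\Cl=\G$, and it is antisymmetric if $\Cl=\R$. In both cases $\pi(Pa)=0$ for all kernels in the class. The \textit{size} of the design is $\max(\sup|a|,\sup k)$.

Run one trajectory $X_0=x_0,X_1,\dots$ At each $X_i$ make $k(X_i)$ additional calls, with results $Y_{ij}$, and let $\bar a_i$ be the average of $a(X_i,Y_{ij})$ over $j$. Put
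\begin{equation*}
 N:=\max\Big\{l:\sum_{i<l}(1+k(X_i))\le n\Big\},\qquad
 \hth_n^{\,\omega}:=\frac1N\sum_{i<N}\big(f(X_i)-\bar a_i\big).
\end{equation*}
This is a restart scheme with budget $n$. Let $G$ be the solution of $G-PG=\fc-Pa$ given by Lemma \ref{lem_poisson}, and define
\begin{equation*}
 \Lambda(\omega):=(1+\pi k)\,\pi\big(s_G^2+s_a^2/k\big).
\end{equation*}
Below, $\gamma$ and $\eta$ are positive constants which depend only on $p$ and may change from line to line.

\begin{lem}\label{lem_design}
Let $\omega$ have size at most $L$ and let $n\ge4L$. Then $\sqrt n(\hth_n^{\,\omega}-\th)$ has $L^p$ norm at most $CL^2$. It equals $\sum_{i<n}\xi_i+R$, where $\xi_i$ is $\F_{i+1}$-measurable for a filtration $(\F_i)$, $\Ex(\xi_i|\F_i)=0$, and
\begin{equation}\label{eq_mart}
 \Ex\Big|\sum_{i<n}\Ex(\xi_i^2|\F_i)-\Lambda(\omega)\Big|+\sum_{i<n}\Ex|\xi_i|^p+\|R\|_2\le CL^\gamma n^{-\eta}.
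\end{equation}
Consequently, both $n\,\MSE$ and $n\,\var\,\hth_n^{\,\omega}$ differ from $\Lambda(\omega)$ by at most $CL^\gamma n^{-\eta}$.
\end{lem}

\begin{proof}
Put $\kappa:=1+\pi k$, $w:=s_G^2+s_a^2/k$ and $q:=p/2$. Then $|G|\le CLV^{1/p}$ and $w\le CL^2V^{1/q}$. For the analysis, continue the simulation beyond $N$. Let $\F_i$ be generated by $X_0,\dots,X_i$ and the additional calls of steps before $i$, so that $\{i<N\}\in\F_i$. The variables
\begin{equation*}
 D_i:=G(X_{i+1})-PG(X_i)-\big(\bar a_i-Pa(X_i)\big)
\end{equation*}
are martingale differences with $\Ex(D_i^2|\F_i)=w(X_i)$ and $\|D_i\|_p\le CL$. With $M:=\sum_{i<N}D_i$, the Poisson equation gives
\begin{equation*}
 \sqrt n(\hth_n^{\,\omega}-\th)=\frac nN\cdot\frac{M+G(X_0)-G(X_N)}{\sqrt n}.
\end{equation*}
We have $n/(4L)\le N\le n$. Burkholder's inequality gives $\|M\|_p\le CL\sqrt n$. Also $\Ex|G(X_N)|^p\le\sum_{i\le n}\Ex|G(X_i)|^p\le CL^pn$. This proves the $L^p$ bound.

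At most $L$ calls of the budget are unused. Hence \eqref{eq_max}, applied to $k$, yields $\Ex|n-\kappa N|\le CLn^{1/q}$. So $\Delta:=n/N-\kappa$ satisfies
\begin{equation*}
 |\Delta|\le4L,\qquad \Ex|\Delta|\le CL^2n^{1/q-1}.
\end{equation*}
It follows that $\|\Delta\|_{2p/(p-2)}\le CL^2n^{-\eta}$. Put $\xi_i:=\kappa D_i\Ind(i<N)/\sqrt n$. Then
\begin{equation*}
 R=\Delta\frac{M}{\sqrt n}+\frac nN\cdot\frac{G(X_0)-G(X_N)}{\sqrt n},
\end{equation*}
and H\"older's inequality gives the bound on $\|R\|_2$. Next, $\sum_i\Ex|\xi_i|^p\le CL^{2p}n^{1-p/2}$. Finally,
\begin{equation*}
 \sum_{i<n}\Ex(\xi_i^2|\F_i)-\Lambda(\omega)=\frac{\kappa^2}{n}\sum_{i<N}\big(w(X_i)-\pi w\big)+\kappa\,\pi(w)\,\frac{\kappa N-n}{n}.
\end{equation*}
The second term has been bounded, and \eqref{eq_max} applies to the first. This proves \eqref{eq_mart}. The last assertion follows because the $\xi_i$ are centred and orthogonal.
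\end{proof}

We now choose countably many designs, independently of $P$. Fix a countable algebra which generates the Borel sets of $\X$. Take all $k$ which are simple functions over this algebra. If $\Cl=\G$, take all $a=\partial h$ with $h$ a rational valued simple function over it. If $\Cl=\R$, take all $a(x,y)=c(x,y)-c(y,x)$, where $c$ is a rational linear combination of indicators of rectangles with sides in the algebra. Enumerate these designs as $\omega_1,\omega_2,\dots$, with $\omega_1=(0,1)$.

\begin{lem}\label{lem_inf}
For every $P\in\Cl$ we have $\inf_j\Lambda(\omega_j)=\sigma^2(P)$.
\end{lem}

\begin{proof}
Take any design. If $\Cl=\R$, then $a+\partial G$ is a flow. If $\Cl=\G$, it equals $\partial g$, $\mu$-a.e. In both cases
\begin{equation*}
 \sigma\le\pi(s_a+s_G)\le\pi\Big(\sqrt{1+k}\,\sqrt{s_G^2+s_a^2/k}\Big)\le\Lambda(\omega)^{1/2}.
\end{equation*}

Conversely, let $a_*$ be any flow if $\Cl=\R$, and $a_*=\partial g$ if $\Cl=\G$. Then $a_*$ is a limit in $L^2(\mu)$ of functions $a$ from our list. Since $G-PG=P(a_*-a)$, we have
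\begin{equation*}
 \pi(s_G^2)\le\mu\big((a_*-a)^2\big).
\end{equation*}
For $\R$ this follows from Proposition \ref{pr_dual}(i), and for $\G$ from $\partial G=a_*-a$. Letting $a\to a_*$ with $k$ fixed, we obtain
\begin{equation*}
 \inf_j\Lambda(\omega_j)\le(1+\pi k)\,\pi(s_{a_*}^2/k)
\end{equation*}
for every listed $k$. By approximation in $L^1(\pi)$ and dominated convergence, this also holds for $k=1+\lfloor ts_{a_*}\rfloor$, $t>0$. For this $k$ the right hand side is at most $(2+t\,\pi s_{a_*})\,\pi s_{a_*}/t$. Let $t\to\infty$ and take the infimum over $a_*$.
\end{proof}

\subsection{Results for $\had$}\label{sec_ad}

Put $L:=\lceil\log n\rceil$ and $m:=\lfloor n^{1/3}\rfloor$. Let $\Omega_n$ consist of those designs among $\omega_1,\dots,\omega_L$ whose size is at most $L$. For each $\omega\in\Omega_n$ compute $2m$ independent copies $\hth^{(1)},\dots,\hth^{(2m)}$ of $\hth_m^{\,\omega}$, all started at $x_0$, and put
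\begin{equation*}
 \hat\Lambda(\omega):=\frac12\sum_{l=1}^m\big(\hth^{(2l-1)}-\hth^{(2l)}\big)^2 .
\end{equation*}
Let $\hat\omega$ be the first minimizer of $\hat\Lambda$. The estimator $\had$ is a new run of design $\hat\omega$ with the remaining budget $n':=n-2Lm^2$. For the finitely many $n$ with $m<4L$ or $n'<n/2$ we output $f(x_0)$.

\begin{thm}\label{th_oracle}
For $P\in\Cl$ and $n\ge2$,
\begin{equation*}
 n\,\Ex(\had-\th)^2\le\min_{\omega\in\Omega_n}\Lambda(\omega)+C(\log n)^\gamma n^{-\eta}.
\end{equation*}
\end{thm}

\begin{proof}
The variable $\hat\Lambda(\omega)$ is an average of $m$ i.i.d.\ terms $\frac m2(\hth^{(2l-1)}-\hth^{(2l)})^2$. By Lemma \ref{lem_design}, their mean is within $CL^\gamma m^{-\eta}$ of $\Lambda(\omega)$, and their $L^q$ norm, $q=p/2$, is at most $CL^4$. Burkholder's inequality gives
\begin{equation*}
 \Ex|\hat\Lambda(\omega)-\Lambda(\omega)|\le CL^\gamma(m^{-\eta}+m^{1/q-1}).
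\end{equation*}
There are at most $L$ designs to compare, so
\begin{equation}\label{eq_select}
 \Ex\Lambda(\hat\omega)\le\min_{\Omega_n}\Lambda+2\,\Ex\max_{\Omega_n}|\hat\Lambda-\Lambda|\le\min_{\Omega_n}\Lambda+C(\log n)^\gamma n^{-\eta}.
\end{equation}
Apply Lemma \ref{lem_design} to the last run, conditionally on $\hat\omega$. To replace $n'$ by $n$, use $\Lambda\le CL^3$ and $n/n'-1\le CLn^{-1/3}$.
\end{proof}

\begin{proof}[of Theorem \ref{th_main}(ii)]
Every listed design belongs to $\Omega_n$ for large $n$. By Lemma \ref{lem_inf} and \eqref{eq_select}, $\Lambda(\hat\omega)\to\sigma^2$ in $L^1$. Lemma \ref{lem_design} now gives $n\,\MSE\to\sigma^2$.

Consider any deterministic sequence of designs, the $n$th in $\Omega_n$, along which $\Lambda\to\sigma^2$. By \eqref{eq_mart} and the martingale CLT, the normalized errors of their runs with budget $n'$ converge to $\mathcal N(0,\sigma^2)$. The convergence is therefore uniform over designs in $\Omega_n$ with $\Lambda\le\sigma^2+\eps_n$, for any given $\eps_n\to0$. Conditioning on $\hat\omega$ gives the CLT for $\had$.

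For the last assertion fix a listed design $\omega$ and a budget $l$. Under $P'\in\Nb_\delta(P)$ the law of the run is at most $(1+\delta)^l$ times its law under $P$. Hence
\begin{equation*}
 \var_{P'}\hth_l^{\,\omega}\le(1+\delta)^l\,\var_P\hth_l^{\,\omega}.
\end{equation*}
Lemma \ref{lem_design} is uniform in $P'$. Letting $\delta\to0$ and then $l\to\infty$, we get $\lim_{\delta\to0}\sup_{P'}\Lambda_{P'}(\omega)\le\Lambda_P(\omega)$. Theorem \ref{th_oracle} is also uniform in $P'$, so the limit in question is at most $\inf_j\Lambda_P(\omega_j)=\sigma^2(P)$. It cannot be smaller, because $P\in\Nb_\delta(P)$.
\end{proof}

The proof also shows that $\hat\Lambda(\hat\omega)$ is a consistent estimator of $\sigma^2$.

\section{The lower bound}\label{sec_lower}

We perturb $P$ so that a call carries about one unit of Fisher information at most, wherever it is made. For a bounded function $b(x,y)$ with $s_b\le1$ everywhere, and for small $|t|$, put
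\begin{equation*}
 P_t(x,\d y):=\frac{1+t\,b(x,y)}{1+t\,Pb(x)}\,P(x,\d y).
\end{equation*}
Let $\pi_t$ be the stationary distribution of $P_t$ and $\th_t:=\pi_tf$.

\begin{lem}\label{lem_family}
Let $P\in\Cl$, $\delta>0$ and $0<\sigma'<\sigma(P)$. There exist $b$ as above and $t_0>0$ such that $P_t\in\Nb_\delta(P)$ for $|t|\le2t_0$, and
\begin{equation}\label{eq_slope}
 \th_{t'}-\th_t\ge\sigma'(t'-t)\qquad\text{for }-2t_0\le t<t'\le2t_0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\Cl=\R$. Choose $b$ in \eqref{eq_dual} with $\pi(\fc\,Pb)>\sigma'$. Redefine $b(x,\cdot)$ as zero on the $\pi$-null set where $s_b(x)>1$. The measure $(1+tb)\mu$ is still symmetric. So $P_t$ is reversible with $\pi_t\propto(1+tPb)\pi$, and
\begin{equation*}
 \th_t=\th+\frac{t\,\pi(\fc\,Pb)}{1+t\,\mu(b)}.
\end{equation*}
This gives \eqref{eq_slope} for small $t_0$.

Let $\Cl=\G$. Clip $(g(y)-Pg(x))/s_g(x)$ to $[-L,L]$, with the value zero where $s_g(x)=0$, and subtract the conditional mean given $x$. The resulting $b$ has $Pb=0$ and $s_b\le1$. Put $w(x):=\int P(x,\d y)\,b(x,y)g(y)$. As $L\to\infty$, $w$ increases to $s_g$, so we can fix $L$ with $\pi w>\sigma'$.

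Suppose $\|u\|_{V^{1/p}}<\infty$ and let $\hat u_t$ solve the Poisson equation for $u$ and $P_t$. Then
\begin{equation*}
 \pi_{t'}u-\pi_tu=\pi_{t'}\big((P_{t'}-P_t)\hat u_t\big)=(t'-t)\iint\pi_{t'}(\d x)P(x,\d y)\,b(x,y)\hat u_t(y).
\end{equation*}
Lemma \ref{lem_poisson} is uniform for small $|t|$, so $t\mapsto\pi_tu$ is Lipschitz near zero. The same identity, for $u=f$ and the pair $(0,t)$, gives $\th_t=\th+t\,\pi_tw$. Since $t\mapsto\pi_tw$ is Lipschitz, the difference quotients of $\th_t$ equal $\pi w+O(t_0)$.
\end{proof}

\begin{proof}[of Theorem \ref{th_main}(i)]
We may assume that $\sigma(P)>0$ and that exactly $n$ calls are made. Take the family of Lemma \ref{lem_family} and fix $I>1$. We have
\begin{equation*}
 \frac{\d P_{t'}(x,\cdot)}{\d P_t(x,\cdot)}=1+(t'-t)\,e,\qquad e:=\frac{b-Pb}{(1+t'Pb)(1+tb)} .
\end{equation*}
The function $e$ is uniformly bounded and $P_te=0$. After decreasing $t_0$, we have $P_t(e^2)(x)\le I$ for all $x$.

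Fix $|t|\le t_0$ and $\tau>2z/\sigma'$, and put $t'=t+\tau/\sqrt n$. Add to each call at $x$ a normal observation with variance 1. Its mean is zero under $t$, and under $t'$ it is
\begin{equation*}
 \tau\sqrt{\big(I-P_t(e^2)(x)\big)/n}.
\end{equation*}
The scheme ignores these observations. Let $\mathcal L_n$ be the likelihood ratio of $t'$ to $t$ in the enlarged experiment. The rule for choosing states cancels from $\mathcal L_n$. We use
\begin{equation*}
 \log(1+\tau e/\sqrt n)=\tau e/\sqrt n-\tau^2e^2/(2n)+O(n^{-3/2})
\end{equation*}
and the law of large numbers for the bounded martingale differences $e^2-P_t(e^2)$. They show that, under $t$, $\log\mathcal L_n+\tau^2I/2$ differs by $o_{\Pr}(1)$ from a martingale with predictable variation exactly $\tau^2I$. Its increments have third moments $O(n^{-3/2})$. So $\log\mathcal L_n$ converges to $\mathcal N(-\tau^2I/2,\tau^2I)$, and
\begin{equation}\label{eq_affinity}
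 \Ex_t\min(1,\mathcal L_n)\to2\Phi(-\tau\sqrt I/2).
\end{equation}

Put $u_n(t):=\Pr_t(\hth_n-\th_t>z/\sqrt n)$ and $v_n(t):=\Pr_t(\hth_n-\th_t<-z/\sqrt n)$. By \eqref{eq_slope}, $\th_{t'}-\th_t>2z/\sqrt n$. Hence $u_n(t)+v_n(t')$ is at least the sum of the two error probabilities of a test between $t$ and $t'$. This sum is at least the left hand side of \eqref{eq_affinity}.

Average over $t\in[-t_0,t_0]$. The shift from $t'$ to $t$ changes the average of $v_n$ by $O(n^{-1/2})$. Apply Fatou's lemma and let $\tau$ decrease to $2z/\sigma'$. For every $z>0$ we obtain
\begin{equation*}
 \liminf_{n\to\infty}\frac1{2t_0}\int_{-t_0}^{t_0}\Pr_t\big(\sqrt n\,|\hth_n-\th_t|>z\big)\,\d t\ \ge\ 2\Phi(-z\sqrt I/\sigma').
\end{equation*}
Multiply by $2z$, integrate over $z$ and use Fatou's lemma again. The lower limit of the average of $n\,\MSE_{P_t}$ is then at least $\sigma'^2/I$. Both claims follow on letting $\sigma'\to\sigma(P)$ and $I\to1$.
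\end{proof}

\section{Observed Regenerations}\label{sec_reg}

Some of the schemes compared in \cite{LMN} use more information than we have allowed so far. Suppose that $J$, $\beta<1$ and $\nu$ are known, and that integrals of simple functions with respect to $\nu$ are available. Put $\eps(x):=\beta\Ind(x\in J)$ and write
\begin{equation*}
 P(x,\cdot)=\eps(x)\nu+(1-\eps(x))Q(x,\cdot).
\end{equation*}
Let a call return a pair $(Y,\Gamma)$ of Nummelin's split chain \cite{Num}. That is, $\Gamma=1$ with probability $\eps(x)$, and $Y$ has law $\nu$ if $\Gamma=1$ and law $Q(x,\cdot)$ otherwise. Define
\begin{equation*}
 \sreg:=\pi\Big(\sqrt{(1-\eps)\,\var_Q\,g}\Big),
\end{equation*}
where $\var_Q\,g$ is the variance of $g$ under $Q(x,\cdot)$, as a function of $x$.

\begin{thm}
Theorem \ref{th_main} holds with $\sigma=\sreg$ for the class of split kernels which have the given $J,\beta,\nu$ and satisfy Assumption \ref{as_drift}. Here $\had$ may depend on $J,\beta,\nu$.
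\end{thm}

\begin{proof}
Regard the split kernel as a kernel on $\X\times\{0,1\}$ whose rows do not depend on the mark. It satisfies both assumptions. Only Lemmas \ref{lem_inf} and \ref{lem_family} have to be replaced.

For the designs use
\begin{equation*}
 a_{h,\phi}:=h(x)-\eps(x)\,\nu h-(1-\eps(x))\phi(x)-(1-\Gamma)\big(h(y)-\phi(x)\big),
\end{equation*}
with $h$ and $\phi$ rational valued simple functions. Then $Pa_{h,\phi}=h-Ph$, so $\pi(Pa_{h,\phi})=0$ and $G=g-h$ up to a constant. On $\{\Gamma=0\}$, the function $a_{h,\phi}+\partial G$ is $-g(y)$ plus a function of $x$. Its conditional variance is thus at least $(1-\eps)\var_Q\,g$, which gives $\Lambda\ge\sreg^2$ as before. The function $a_*:=a_{g,Qg}$ has exactly this conditional variance. Let $h\to g$ and $\phi\to Qg$ in $L^2(\pi)$. Then $\pi(s_G^2)\to0$, and $a_{h,\phi}\to a_*$ in mean square because $\nu\le\pi/\pi(\eps)$. The rest of the proof of Lemma \ref{lem_inf} applies.

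For the lower bound, let $b_0(x,y)$ be $g(y)$ standardized under $Q(x,\cdot)$ and clipped to $[-L,L]$. Put
\begin{equation*}
 b:=(1-\Gamma)(b_0-Qb_0)/\sqrt{1-\eps}.
\end{equation*}
Then $Pb=0$, $s_b\le1$, and $P_t$ differs from $P$ only in $Q$. The function $w$ in the proof of Lemma \ref{lem_family} now increases to $\sqrt{(1-\eps)\var_Q\,g}$, and that proof applies.
\end{proof}

\section{Random Walk Metropolis Chains}\label{sec_rwm}

Let $\X=\Tor^d=\Rl^d/\mathbb Z^d$. Let $\pi$ have a density proportional to $e^{-U}$ with $U$ smooth, and let $f$ be bounded. Denote by $P_r$ the Metropolis kernel with proposal $x+r\xi$, where $\xi\sim\mathcal N(0,I_d)$. It is reversible and satisfies the Doeblin condition, so $P_r\in\R$. By Kantorovich duality,
\begin{equation*}
 W:=W_1(\fc_+\pi,\fc_-\pi)=\sup\{\pi(\fc u):\ u\text{ is 1-Lipschitz}\}.
\end{equation*}

\begin{thm}\label{th_rwm}
As $r\to0$, we have $r\,\srev(P_r)\to2W$. The limit is at most $\frac12\sqrt d\,\pi|\fc|$, whatever the potential $U$.
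\end{thm}

\begin{remark}
For smooth nonconstant $u$, \eqref{eq_parts} and the Cauchy--Schwarz inequality give
\begin{equation*}
 \liminf_{r\to0}r^2\sas^2(P_r)\ge4\,\pi(\fc u)^2/\pi(|\nabla u|^2).
\end{equation*}
Suppose that $f$ has different means in two wells of comparable mass, and that $u$ varies only on a barrier between them which has probability $e^{-H}$. Then this lower bound is of order $e^H$. Note that Theorem \ref{th_rwm} concerns the limiting constant. The budget which $\had$ needs to come close to it may still depend on $H$.
\end{remark}

\begin{proof}[of Theorem \ref{th_rwm}]
In this proof $P=P_r$, and constants do not depend on $r$. Let $u$ be smooth with $|\nabla u|\le1$. Then $s_u\le r(1+Cr)$, so
\begin{equation*}
 b(x,y):=\frac{u(x)+u(y)}{r(1+Cr)}
\end{equation*}
is admissible in \eqref{eq_dual}. Since $r\,Pb\to2u$ uniformly, $\liminf r\srev\ge2\pi(\fc u)$. Such $u$ are uniformly dense among 1-Lipschitz functions, so $\liminf r\srev\ge2W$.

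For the converse, choose $b_r$ in \eqref{eq_dual} within 1 of the supremum, and put $u_r:=\frac r2(Pb_r-\mu(b_r))$. Then $r\srev=2\pi(\fc u_r)+O(r)$. By symmetry,
\begin{equation*}
 Pb_r(x)-Pb_r(y)=\big(b_r(y,x)-Pb_r(y)\big)-\big(b_r(x,y)-Pb_r(x)\big),
\end{equation*}
and so $\mu((\partial u_r)^2)\le r^2$. The measure $\mu$ dominates a constant multiple of the law of $(x,x+r\xi)$ with $x$ uniform. Fourier series therefore give $\mu((\partial u_r)^2)\ge C^{-1}r^2\pi(u_r^2)$ for $r\le1$. Thus $u_r$ is bounded in $L^2$. Along a sequence which realizes $\limsup r\srev$, let $u_r\to u$ weakly. It remains to show that $u$ is 1-Lipschitz.

Let $F$ be a smooth vector field. Let $\zeta:\Tor^d\to\Rl^d$ be smooth and odd, with $\zeta(y)=y$ near zero. The function
\begin{equation*}
 a_r(x,y):=-r^{-2}\big(F(x)+F(y)\big)\cdot\zeta(y-x)
\end{equation*}
is antisymmetric, and
\begin{equation*}
 a_r(x,x+r\xi)=-2r^{-1}F(x)\cdot\xi-\xi\cdot DF(x)\xi+O(r|\xi|^3).
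\end{equation*}
The acceptance probability is $1-r(\nabla U(x)\cdot\xi)_++O(r^2|\xi|^2)$. Since $\Ex[(F\cdot\xi)(\nabla U\cdot\xi)_+]=\frac12F\cdot\nabla U$, we get, uniformly in $x$,
\begin{equation*}
 Pa_r\to-{\rm div}\,F+F\cdot\nabla U=-e^U{\rm div}(e^{-U}F),\qquad r\,s_{a_r}\to2|F|.
\end{equation*}
By \eqref{eq_weak} and $\pi(Pa_r)=0$, we have $|\pi(u_r\,Pa_r)|\le\frac r2\pi(s_{a_r})$. In the limit,
\begin{equation*}
 \Big|\int u\;{\rm div}(e^{-U}F)\,\d x\Big|\le\int|e^{-U}F|\,\d x .
\end{equation*}
As $F$ is arbitrary, the distributional gradient of $u$ is bounded by 1. So $u$ has a 1-Lipschitz version, and $\limsup r\srev\le2W$.

The last claim holds because the measures $\fc_\pm\pi$ have mass $\pi|\fc|/2$ and the torus has diameter $\sqrt d/2$.
\end{proof}

\section{Finite Chains}\label{sec_finite}

Every irreducible finite chain belongs to $\G$. We first check that the three constants can be far apart.

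\begin{ex}
Let $\X=\{1,\dots,5\}$ and $f=(1,0,0,0,-1)$. Put
\begin{gather*}
 P(1,2)=P(2,3)=P(4,3)=P(5,4)=\delta,\qquad P(1,5)=P(5,1)=\eps,\\
 P(2,1)=P(3,2)=P(3,4)=P(4,5)=1/2,
\end{gather*}
with the remaining mass on the diagonal. The chain is reversible with $\pi\propto(1,2\delta,4\delta^2,2\delta,1)$, and $\th=0$. The Poisson equation is solved by
\begin{equation*}
 g=\frac{(1+2\delta,\,1,\,0,\,-1,\,-1-2\delta)}{2\eps(1+2\delta)+2\delta^2}.
\end{equation*}
A flow is given by $a(1,2)=a(4,5)=1/\delta$, $a(2,3)=a(3,4)=1/(2\delta^2)$ and $a(1,5)=0$. As $\delta\to0$ with $\eps\le\delta$, it has $\pi(s_a)\sim2\delta^{-1/2}$.

If $\eps=0$, then $a=\partial g$ on all possible transitions, and $\sgen^2\sim4/\delta$ while $\sas^2\sim\delta^{-2}$. If $\eps=\delta^{3/2}$, then $\sgen^2\sim\delta^{-3/2}$ while $\srev^2\le(4+o(1))/\delta$. In the second case the chain nearly always passes between 1 and 5 by the direct edge. It is nevertheless cheaper to compare these two states along the other route.
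\end{ex}

On a finite space the long trajectory used by $\had$ is not needed, and the mixing time can be removed from the remainder.

\begin{thm}\label{th_finite}
Let $\X$ have $S$ points and let $|f|\le1$. There is a restart scheme, which is given $S$ and $\rho$, with the following property. If $P$ is irreducible and reversible and all its positive entries are at least $\rho$, then for $n\ge2$,
\begin{equation*}
 \big(\Ex(\hth_n-\th)^2\big)^{1/2}\le\frac{\srev}{\sqrt n}+C\,\frac{S^4\log n}{\rho^{3/2}\,n^{3/4}},
\end{equation*}
where $C$ is an absolute constant. Moreover, $\srev\le4S/\sqrt\rho$.
\end{thm}

\begin{remark}
Consider a walk on a path which steps towards the nearer end with probability $2/3$ and away from it with probability $1/3$. A trajectory started at one end needs a time exponential in $S$ to enter the other half. The scheme of Theorem \ref{th_finite} reaches any fixed accuracy with polynomially many transitions.
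\end{remark}

\begin{proof}[of Theorem \ref{th_finite}]
Put $B:=4S/\sqrt\rho$. We begin with a bound valid for every irreducible reversible kernel whose positive entries are at least $\rho/2$. Let $b$ be symmetric with $s_b\le1$ and $\mu(b)=0$. If $P(x,y)>0$, then $|b(x,y)-Pb(x)|\le\sqrt{2/\rho}$, and likewise with $x$ and $y$ exchanged. So $Pb$ changes by at most $2\sqrt{2/\rho}$ along an edge. It has mean zero, hence
\begin{equation}\label{eq_B}
 \mu|b|\le1+\max|Pb|\le B.
\end{equation}
Adding a constant to $b$ changes nothing in \eqref{eq_dual}, and so $\srev\le B$.

Put $m:=\lfloor n^{3/4}/S\rfloor$ and $\delta^2:=3\log(2S^2n^2)/(m\rho)$. If $n^{3/4}<2S$, or if $S\delta$ exceeds a small absolute constant, the claimed remainder exceeds 1 for a suitable $C$, and we output 0. Otherwise $n$ is large, and $n':=n-Sm-S\ge n-2n^{3/4}\ge n/2$.

Make $m$ calls at $x_0$ and at every new state that appears. Let $\hat P$ be the matrix of frequencies. By Chernoff's inequality, with probability at least $1-n^{-2}$ all states are found and $|\hat P-P|\le\delta P$ entrywise. Choose an irreducible reversible kernel $\tilde P$ with $|\hat P-\tilde P|\le\delta\tilde P$. If some state is missing or there is no such kernel, output 0. A tilde will mark objects computed from $\tilde P$.

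On the good event $\tilde P$ exists, because $P$ is a candidate, and it has the same support as $P$. Apply detailed balance along paths of length less than $S$. It shows that $\tilde P/P$, $\tilde\pi/\pi$, $\tilde\mu/\mu$ and their reciprocals are at most $1+\eps$, where $\eps:=C_1S\delta\le1$ and $C_1$ is absolute. In particular $s_c^2\le(1+\eps)\tilde s_c^2$ for every function $c(x,y)$.

Let $a$ be a flow for $\tilde P$ attaining $\tilde\sigma:=\srev(\tilde P)$. It exists because the problem is finite dimensional and coercive. At each $x$ make
\begin{equation*}
 n_x:=1+\lfloor n'\tilde\pi(x)\tilde s_a(x)/\tilde\sigma\rfloor
\end{equation*}
new calls, with $0/0=0$. Let $\bar a(x)$ be the average of $a(x,\cdot)$ over their results. Output
\begin{equation*}
 \sum_x\tilde\pi(x)\big(f(x)-\bar a(x)\big),
\end{equation*}
clipped to $[-1,1]$. The total number of calls is at most $n$. Clipping can only reduce the error, so we analyse the sum itself, conditionally on the first stage and on the good event.

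Its variance is $\sum_x\tilde\pi(x)^2s_a(x)^2/n_x\le(1+\eps)\tilde\sigma^2/n'$. Since $\pi(Pa)=0$ and $f-\tilde Pa$ is constant, its bias is
\begin{equation*}
 (\tilde\pi-\pi)(f-Pa)=(\tilde\pi-\pi)\big((\tilde P-P)a\big).
\end{equation*}
Here $|\tilde\pi-\pi|\le\eps\tilde\pi$ and $|(\tilde P-P)a|\le\eps\tilde s_a$. So the bias is at most $\eps^2\tilde\sigma$ in absolute value.

To compare $\tilde\sigma$ with $\srev$, take a maximizer $b$ of \eqref{eq_dual} for $\tilde P$ with $\tilde\mu(b)=0$. Regard $\fc=f-\th$ as a function of the first coordinate. By \eqref{eq_B} for $\tilde P$ and \eqref{eq_dual} for $P$,
\begin{equation*}
 \tilde\sigma=\tilde\mu(\fc b)\le\mu(\fc b)+2\eps B\le\sqrt{1+\eps}\,\srev+2\eps B\le\srev+3\eps B .
\end{equation*}
The bad event adds at most $2/n$ to the root mean square error. Altogether this error is at most
\begin{equation*}
 (\srev+3\eps B)\Big(\sqrt{\frac{1+\eps}{n'}}+\eps^2\Big)+\frac2n\le\frac{\srev}{\sqrt n}+CB\big(\eps^2+n^{-3/4}\big),
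\end{equation*}
where we used $\eps/\sqrt n\le\eps^2+1/n$. It remains to note that $\eps^2\le CS^3\rho^{-1}n^{-3/4}\log n$.
\end{proof}

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

We have used two classical facts about martingale differences, see \cite[Chapters 2 and 3]{HH}.

\begin{description}
\item[{\bf Burkholder's inequality:}] $\Ex\max_l|\sum_{i<l}D_i|^q\le C_q\sum_i\Ex|D_i|^q$ for $1<q\le2$, and $\|\sum_iD_i\|_p^2\le C_p\sum_i\|D_i\|_p^2$ for $p\ge2$.
\item[{\bf Martingale CLT:}] Suppose that in a triangular array the sum of the conditional variances tends in probability to a constant $v\ge0$, and that the sum of the $p$th absolute moments tends to zero for some $p>2$. Then the row sums converge in distribution to $\mathcal N(0,v)$.
\end{description}

The two lemmas below are standard consequences of drift conditions, cf.\ \cite{GlMe,RoRo}. We include proofs to cover periodic chains and to display the uniformity of the constants.

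\begin{lem}\label{lem_poisson}
Let $P\in\G$, $q\ge1$ and $|u|\le V^{1/q}$. There is a function $\hat u$ with $\hat u-P\hat u=u-\pi u$ everywhere and $|\hat u|\le CV^{1/q}$. If $1<q\le2$, then for the chain started at $x_0$,
\begin{equation}\label{eq_max}
 \Big\|\max_{l\le n}\Big|\sum_{i<l}\big(u(X_i)-\pi u\big)\Big|\,\Big\|_q\le Cn^{1/q}.
\end{equation}
The constants depend only on $q,\beta,\lambda,K$ and, in \eqref{eq_max}, on $V(x_0)$.
\end{lem}

\begin{proof}
Put $\alpha:=1/q$, $T(x,\cdot):=P(x,\cdot)-\beta\Ind(x\in J)\nu$ and $H:=V^\alpha+K^\alpha/\beta$. Jensen's inequality gives $TH\le H-(1-\lambda^\alpha)V^\alpha$, both on $J$ and outside it. Hence $\sum_iT^iV^\alpha\le H/(1-\lambda^\alpha)$. Define $\hat u:=\sum_{i\ge0}T^i(u-\pi u)$. By Kac's theorem \cite{MT}, $\pi$ is proportional to $\sum_i\nu T^i$. So $\nu\hat u=0$, and $\hat u-P\hat u=\hat u-T\hat u=u-\pi u$.

The sum in \eqref{eq_max} equals $\sum_{i<l}(\hat u(X_{i+1})-P\hat u(X_i))+\hat u(X_0)-\hat u(X_l)$. Apply Burkholder's inequality to the martingale, and use $\Ex\max_{l\le n}|\hat u(X_l)|^q\le C\sum_{l\le n}\Ex V(X_l)$.
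\end{proof}

\begin{lem}\label{lem_poincare}
If $P\in\R$, then $\|u-\pi u\|_{L^2(\pi)}\le C\|\partial u\|_{L^2(\mu)}$ for all $u\in L^2(\pi)$.
\end{lem}

\begin{proof}
Put $v:=u-\nu u$, which is well defined because $\nu\le\pi/(\beta\pi(J))$. The minorization gives $\beta\|v\Ind_J\|^2\le\|\partial u\|^2$. Let $h:=v\Ind_{J^c}$. Integrate the inequality
\begin{equation*}
 2h(x)h(y)\le h(x)^2\,\frac{V(y)}{V(x)}+h(y)^2\,\frac{V(x)}{V(y)}
\end{equation*}
with respect to the symmetric measure $\mu$. We get $\pi(hPh)\le\lambda\|h\|^2$, that is, $2(1-\lambda)\|h\|^2\le\|\partial h\|^2$. Since $\|\partial h\|\le\|\partial u\|+2\|v\Ind_J\|$, it follows that $\|u-\pi u\|\le\|v\|\le C\|\partial u\|$.
\end{proof}

\end{document}
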